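\documentclass{article}
\usepackage[scale=0.74]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}

\title{Unbiased Markov chain quasi-Monte Carlo of every order\\ for Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Couplings remove the burn-in bias of Markov chain Monte Carlo (MCMC), but leave its root mean square error (RMSE) at $O(N^{-1/2})$ for $N$ sweeps. Du and He proposed to drive coupled Gibbs samplers by randomized completely uniformly distributed sequences. They stated that the estimator stays unbiased and left its rate open. We show that their estimator is unbiased for all Gibbs samplers only when the driving sequence is independent. We then construct an estimator in which a weighted array of chains receives randomized higher order inputs. Under the same three assumptions, it is exactly unbiased and has RMSE $o(N^{-1/2})$. For geometrically ergodic samplers of smoothness $\alpha$ in dimension $d$, the RMSE is $O(N^{-1/2-\alpha/d})$, which is optimal. The update function need not contract, and the state space may be unbounded. For the Gibbs samplers of Bayesian linear, probit and logistic regression, implemented by inversion, the RMSE decays faster than every power of $N$ on every dataset with a proper posterior.
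\end{abstract}

\section{Introduction}

An expectation $\pi(f)=E_\pi[f(\bm X)]$ under a posterior distribution is usually estimated by Markov chain Monte Carlo (MCMC). The chain does not start from $\pi$, so its averages are biased, and pooling parallel runs does not reduce the bias. Building on Glynn and Rhee \cite{GR}, Jacob et al.\ \cite{JOA} removed it with a pair of coupled chains. Their estimator has root mean square error (RMSE) $O(N^{-1/2})$ for $N$ iterations.

Markov chain quasi-Monte Carlo (MCQMC) seeks a better rate by replacing the independent and identically distributed (IID) inputs with a completely uniformly distributed (CUD) sequence \cite{OT,CDO}. Du and He \cite{DH} combined the two ideas for Gibbs samplers. Their main result, \cite[Proposition 1]{DH}, states that under the three assumptions of \cite{JOA} the combined estimator is unbiased, with finite variance and finite expected cost. They also bounded the second moment of its correction term by $O(N^{-2})$. In experiments they observed an RMSE as small as $O(N^{-1})$, and they left the proof of a rate as an open problem.

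The available rates do not settle this problem; see \cite{Owen} for a recent survey. Chen \cite{Chen} and Liu \cite{Liu} obtained errors close to $O(N^{-1})$ for strongly contracting update functions. Dick et al.\ \cite{DR,DRZ} proved that good driving sequences exist, with a rate close to $O(N^{-1})$ under an ``anywhere-to-anywhere'' condition. These results do not provide unbiased estimators of $\pi(f)$. Array-RQMC methods advance many chains together by randomized quasi-Monte Carlo points. For them, L'Ecuyer et al.\ \cite{LLT} proved variance $O(N^{-3/2})$ in a one-dimensional setting, and Gerber and Chopin \cite{GC} proved variance $o(N^{-1})$ under regularity conditions. Recently, Du et al.\ \cite{DDPZ} obtained $O(N^{-4/3})$ for one-dimensional Metropolis--Hastings chains and, conditionally, $O(N^{-1-1/(d+2)})$ in dimension $d$. These bounds concern a fixed time horizon, at which the burn-in bias remains.

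This paper makes three contributions. First, we determine when the estimator of \cite{DH} is unbiased. It is unbiased for all Gibbs samplers if and only if its driving sequence is IID (Theorem \ref{thm:iid}). Hence \cite[Proposition 1]{DH} does not hold as stated, and no other choice of randomized CUD sequence repairs it. Second, we give an estimator which is exactly unbiased and has RMSE $o(N^{-1/2})$ under the same three assumptions (Theorem \ref{thm:ub}). For samplers of smoothness $\alpha$ it attains the rate $O(N^{-1/2-\alpha/d})$ without any contraction (Theorem \ref{thm:rate}), and this rate is optimal (Corollary \ref{cor:cube}). Third, we verify all assumptions for the three regression models of \cite{DH}, and so obtain unbiased estimators of every order for them (Theorem \ref{thm:ex}).

Our estimator departs from the single chain of \cite{DH} in two ways. Its inputs are matched to an array of current states, as in \cite{LLT}, and they carry positive weights. Stratification with unbiased rules that are exact for polynomials is due to Haber \cite{Haber}; see also \cite{CG}. Local moment matching for weighted particles is the recombination method of Litterer and Lyons \cite{LL}. We randomize it without bias, in the spirit of balanced sampling \cite{DT}. The correction term is that of \cite{GR,JOA}. The main new step is a variance bound over a growing horizon, in which the coupling itself damps the errors of the early sweeps.

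Section \ref{sec:back} fixes notation. Section \ref{sec:method} proves Theorem \ref{thm:iid} and constructs the estimator, which Section \ref{sec:conv} analyzes. Section \ref{sec:ex} treats the regression models, and Section \ref{sec:concl} discusses limitations.

\section{Background}\label{sec:back}

\subsection{Markov chain Monte Carlo}

Let $\pi$ be a distribution on a Borel product set $\Omega\subseteq\R^d$. Write a state as $\bm x=(\bm x_1,\dots,\bm x_s)$ with $\bm x_i\in\R^{d_i}$, and let $\bm x_{-i}$ be the state without its $i$th block. Let $\lambda$ denote the uniform distribution on a unit cube of any dimension. A \emph{generator} is a Borel map $\psi_i$ such that $\psi_i(\bm x_{-i},\bm v)$ follows the full conditional distribution of $\bm x_i$ when $\bm v\sim\lambda$ on $(0,1)^{d_i}$. Generation \emph{by inversion} applies the successive conditional quantile functions to the coordinates of $\bm v$.

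Let $T_i(\bm x_{-i},\bm v)$ be the state obtained by inserting $\psi_i(\bm x_{-i},\bm v)$ as block $i$. Note that $T_i$ is a function of exactly $d$ real variables. Put
\[
K_ig(\bm x)=\int g(T_i(\bm x_{-i},\bm v))\,\lambda(d\bm v).
\]
A \emph{sweep} applies $T_1,\dots,T_s$ in turn. Its update function is denoted by $\phi(\bm x,\bm u)$, $\bm u\in(0,1)^d$, and its kernel is $P=K_1\cdots K_s$. The initial distribution is $\pi_0$, and $\pi_t=\pi_0P^t$. We write $\nu(g)=\int g\,d\nu$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. In proofs, $c$ and $C$ are positive constants that may change from line to line.

\subsection{Unbiased Markov chain Monte Carlo}\label{sec:joa}

Draw $\bm X_0,\bm Y_0\sim\pi_0$ independently and $\bm X_1\sim P(\bm X_0,\cdot)$. Then let $(\bm X_t,\bm Y_{t-1})_{t\ge1}$ evolve by a Markov kernel $\bar P$ whose two marginals are $P$. Whenever a specific $\bar P$ is needed, we use that of \cite{JOA,DH}, which couples the two conditional distributions of each block maximally. Set
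\[
\tau=\inf\{t\ge1:\bm X_t=\bm Y_{t-1}\},\qquad \Delta_t=f(\bm X_t)-f(\bm Y_{t-1}).
\]
For a burn-in period $k$ and $m=k+N-1$, the estimator of \cite{JOA} is
\begin{equation}\label{eq:F}
F_{k:m}=\frac1N\sum_{l=k}^m f(\bm X_l)+\sum_{l=k+1}^{\tau-1}\min\Big(1,\frac{l-k}{N}\Big)\Delta_l .
\end{equation}
By \cite[Proposition 1]{JOA}, it is unbiased under Assumptions \ref{a1}--\ref{a3} of Section \ref{sec:conv}.

\subsection{Markov chain quasi-Monte Carlo}

Let $V$ be a random $N\times d$ matrix with uniformly distributed entries, independent of all other randomness. Du and He \cite[Algorithm 4]{DH} use its rows as the inputs $\bm u_k,\dots,\bm u_m$ in $\bm X_t=\phi(\bm X_{t-1},\bm u_t)$. All other inputs are IID, including those that produce $\bm Y$ from $\bm X$ in the maximal coupling. We denote the resulting version of \eqref{eq:F} by $F^V_{k:m}$.

Their matrices come from the sequences of Liao \cite{Liao} and Harase \cite{Harase}, with one random shift or digital shift per column. The difference of two entries in a column, taken modulo $1$ or digitwise, then has finitely many values. So these entries are dependent when $N\ge2$.

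\section{Unbiased Markov chain quasi-Monte Carlo}\label{sec:method}

\subsection{The bias of a single driving sequence}

The argument for \cite[Proposition 1]{DH} is that uniformly distributed rows leave the law of $\bm X_t$ unchanged. However, that law depends on the joint distribution of the rows. In fact every dependence is detected by some Gibbs sampler.

\begin{theorem}\label{thm:iid}
Let $d\ge2$, and suppose that the entries of $V$ are not independent. Then there are a strictly positive $\pi$ on a finite grid in $\R^d$ and an indicator function $f$ with the following property. The single-site Gibbs sampler by inversion with $\pi_0=\pi$ satisfies Assumptions \ref{a1}--\ref{a3}, both with IID inputs and with $V$, but $E[F^V_{k:m}]\ne\pi(f)$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
Let $\bm Z_0\sim\pi$ be independent of $V$, and let $\bm Z_1,\dots,\bm Z_N$ be the states produced from it by the rows of $V$. The first term of \eqref{eq:F} has bias
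\[
B(\pi,f)=\frac1N\sum_{t=1}^N E[f(\bm Z_t)]-\pi(f)
\]
for every $k\ge1$. Suppose that $\pi$ is positive on a finite grid. Then each coupled sweep with IID inputs makes the chains meet with conditional probability at least some $c\in(0,1)$. Thus $\PP(\tau>t)\le(1-c)^{t-1-N}$, with or without $V$. The inputs after time $m$ are IID, so Assumptions \ref{a1}--\ref{a3} hold. The mean of the second term of \eqref{eq:F} is at most $\sum_{l>k}\PP(\tau>l)$ in absolute value, which tends to $0$. It is therefore enough to achieve $B(\pi,f)\ne0$.

We may allow $\pi$ to have zeros. Indeed, mix such a $\pi$ with the uniform distribution on a grid containing its support, and let the mixing weight tend to $0$. The conditional distributions converge on every line that meets the support. The entries of $V$ have no atoms, so $B$ converges as well.

List the entries of $V$ as $v_1,\dots,v_{Nd}$ in their order of use. Let $l$ be the first index such that $v_l$ is not independent of $(v_{l+1},\dots,v_{Nd})$. Write $(u_1,\dots,u_n)=(v_l,\dots,v_{Nd})$, where $n\ge2$. Then $v_1,\dots,v_{l-1}$ are IID and independent of $(u_1,\dots,u_n)$. So all states before the use of $u_1$ have law $\pi$, and the last of them, $\bm Z$, is independent of $(u_1,\dots,u_n)$.

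Let $\bm e_j$ be the unit vector of the coordinate that $u_j$ updates. Define
\[
\bm z_0=\bm 0,\qquad \bm z_j=\bm z_{j-1}+\bm e_j,\qquad \bm z_j'=\bm z_j+\tfrac12\bm e_j,\qquad L_j=\{\bm z_{j-1},\bm z_j,\bm z'_j\},\qquad 1\le j\le n.
\]
The points $\bm z_j$ and $\bm z_{j'}$ differ in at least two coordinates if $|j-j'|\ge2$. Also, no other point of $\bigcup_jL_j$ shares the half-integer coordinate of $\bm z_j'$. Hence a line parallel to an axis meets $\bigcup_jL_j$ either in some $L_j$ or in at most one point.

Given $0<a_j<b_j<1$, let $\pi$ be the distribution on $\bigcup_jL_j$ whose conditional probabilities on $L_j$ are $(a_j,\,b_j-a_j,\,1-b_j)$. An update then either does nothing or resamples within some $L_j$. In the latter case it returns $\bm z_j$ exactly when its input lies in $(a_j,b_j]$. Let $f$ be the indicator of $\bm z_n$.

Now translate $(a_1,b_1]$ and keep the other intervals fixed. This only moves mass between $\bm z_0$ and $\bm z_1'$. A path from $\bm Z$ that never resamples within $L_1$ starts outside $L_1$, and its probability does not change. A path that resamples within $L_1$ needs at least $n-1$ further updates to reach $\bm z_n$. It thus contributes to $B$ only at $t=N$, and only if $\bm Z\in L_1$ and it then visits $\bm z_1,\dots,\bm z_n$ in order. Consequently
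\[
N\,B(\pi,f)=\text{const}+\pi(L_1)\,\PP\big(u_j\in(a_j,b_j],\ 1\le j\le n\big),
\]
where the constant and $\pi(L_1)>0$ are unaffected by the translation.

Suppose that $B(\pi,f)=0$ for all choices of intervals. Let $A$ be the event that $u_j\in(a_j,b_j]$ for $2\le j\le n$. Then $\PP(\{u_1\in I\}\cap A)$ depends only on the length of the interval $I$. By continuity this includes intervals with an endpoint at $0$ or $1$. By additivity the probability equals $\lambda(I)\PP(A)$. So $u_1$ is independent of $(u_2,\dots,u_n)$, contrary to the choice of $l$.
\end{proof}

\subsection{The estimator}

We will replace the state $\bm X_k$ by a random weighted point set whose mean is exactly $\pi_k$. Call a random, finitely supported probability measure $\hat\nu$ an \emph{unbiased rule} for $\nu$ if $E[\hat\nu(A)]=\nu(A)$ for all Borel sets $A$. It is \emph{exact} for $g$ if $\hat\nu(g)=\nu(g)$ almost surely. We need two such rules. Operations are counted in real arithmetic.

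\begin{lemma}\label{lem:thin}
Let $\mu$ be a probability measure with $n$ atoms, and let $\bm g=(g_1,\dots,g_J)$ with $g_1=1$. There is an unbiased rule for $\mu$ that has at most $J$ atoms and is exact for $\bm g$. After $O(J^5n\log 2n)$ operations, each independent copy can be selected in $O(\log2n)$ operations.
\end{lemma}

\begin{proof}
A nonnegative measure on at most $2J$ points can be reduced to one on at most $J$ of them with the same integral of $\bm g$. As long as more than $J$ weights are positive, we move them along a linear dependence of the vectors $\bm g(x)$ until one vanishes. This is Carath\'eodory's argument, and it takes $O(J^4)$ operations.

Place the atoms of a residual measure $\xi$, initially $\mu$, at the leaves of a balanced binary tree. At each inner node store a reduction of the sum of the measures at its children; compare \cite{LL}. The root then holds a measure $\xi'$ on at most $J$ atoms of $\xi$, with $\xi'(\bm g)=\xi(\bm g)$. Take the largest $\theta\in(0,1]$ with $\theta\xi'\le\xi$, record $\theta\xi'$, and replace $\xi$ by $\xi-\theta\xi'$. The vector $\xi(\bm g)$ remains a multiple of $\mu(\bm g)$. At least one atom disappears. At most $J$ leaves change, so $O(J\log2n)$ nodes must be recomputed.

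After at most $n$ rounds, $\xi=0$. Normalizing the recorded measures gives a convex combination $\mu=\sum_a\theta_a\mu_a$, where $\mu_a$ has at most $J$ atoms and $\mu_a(\bm g)=\mu(\bm g)$. Select $\mu_a$ with probability $\theta_a$ by binary search.
\end{proof}

The second rule consists of two shifted lattices that correct each other. Least squares corrections of random rules appear in \cite{MN}.

\begin{lemma}\label{lem:line}
For every $r\ge1$ there is an unbiased rule for $\lambda$ on $(0,1)$ that has at most $r$ atoms and is exact for polynomials of degree less than $r$. It can be drawn in $O(r^{10})$ operations.
\end{lemma}

\begin{proof}
Let $\bm L$ be the vector of the first $r$ orthonormal Legendre polynomials on $(0,1)$. Then $|\bm L|\le r$, and $|\bm L'|\le2r^3$ by Markov's inequality for polynomials. Let $M=8r^4$, and let $U_1,U_2$ be independent and uniform. Let $\lambda_a$ be the empirical measure of the points $(l-U_a)/M$, $1\le l\le M$. Put $G_a=\lambda_a(\bm L\bm L^\top)$ and $\bm e_a=\lambda(\bm L)-\lambda_a(\bm L)$. Comparing each point with its subinterval gives $\|G_a-I\|\le4r^4/M=1/2$ and $|\bm e_a|\le2r^3/M$. Thus $|\bm L^\top G_a^{-1}\bm e_b|\le1/2$, and
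\[
\hat\lambda=\tfrac12\big(1+\bm L^\top G_1^{-1}\bm e_2\big)\lambda_1+\tfrac12\big(1+\bm L^\top G_2^{-1}\bm e_1\big)\lambda_2
\]
has positive weights. We have $\hat\lambda(\bm L)=\frac12\{\lambda_1(\bm L)+\bm e_2+\lambda_2(\bm L)+\bm e_1\}=\lambda(\bm L)$. The rule is unbiased because $E[\bm e_a]=\bm0$ and the two lattices are independent. Finally, apply Lemma \ref{lem:thin} to $\hat\lambda$ with $\bm g=\bm L$.
\end{proof}

Next we stratify states and inputs jointly. Let
\[
\gamma(t)=\frac{t}{1-|t|}\quad(|t|<1),\qquad \Lambda(z)=\frac1{1+e^{-z}}\quad(z\in\R).
\]
Divide $(-1,1)$ into $q$ intervals of equal length. Their images under $\gamma$ partition $\R$, and their images under $\Lambda\circ\gamma$ partition $(0,1)$. Use the first partition for each coordinate of $\bm x_{-i}$ and the second for each coordinate of $\bm v$. This gives $q^d$ \emph{cells} $A\times B$. Let $\cV_{q,r}$ be the space of functions that on each cell are polynomials of degree less than $r$ in each variable.

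Let $\mu$ be a finitely supported distribution of $\bm x_{-i}$, and put $\nu=\mu\otimes\lambda$. For a cell $S=A\times B$ with $\nu(S)>0$, form a rule $\zeta_S$ as a product of independent factors. One factor is given by Lemma \ref{lem:thin}, applied to $\mu(\cdot\mid A)$ and the $r^{d-d_i}$ monomials of degree less than $r$ in each variable. The others are given by Lemma \ref{lem:line}, mapped affinely to the sides of $B$. Using independent copies of these rules, define
\begin{equation}\label{eq:rule}
\hat\nu=\sum_{S:\,\nu(S)>0}\frac{\nu(S)}{R_S}\sum_{l=1}^{R_S}\zeta_{S,l},\qquad R_S=\lceil q^d\nu(S)\rceil .
\end{equation}

\begin{lemma}\label{lem:step}
The measure $\hat\nu$ is an unbiased rule for $\nu$ with at most $2(rq)^d$ atoms. For $h\in L^2(\nu)$ and $Q\in\cV_{q,r}$,
\[
\Var\hat\nu(h)\le q^{-d}\,\nu\big((h-Q)^2\big).
\]
\end{lemma}

\begin{proof}
Each $\zeta_S$ is an unbiased rule for $\nu(\cdot\mid S)$, has at most $r^d$ atoms, and is exact for $Q$. Since $\sum_SR_S\le2q^d$, the first claim follows. The weights are positive, so Jensen's inequality gives
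\[
\Var\zeta_S(h)=\Var\zeta_S(h-Q)\le E\big[\zeta_S((h-Q)^2)\big]=\nu\big(1_S(h-Q)^2\big)/\nu(S).
\]
Multiply by $\nu(S)^2/R_S\le q^{-d}\nu(S)$ and sum over $S$.
\end{proof}

Algorithm \ref{alg} uses \eqref{eq:rule} for every block update. The array starts small and grows toward the last sweep. The index $j$ counts the remaining sweeps, and $q$ also serves as the burn-in period.

\begin{algorithm}[ht]
\caption{Unbiased estimator $\hat F_{q,r}$ of resolution $q$ and order $r$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\bm Z\sim\pi_0$ and let $\mu$ be the point mass at $\bm Z$.
\FOR{$j=q,q-1,\dots,1$}
\FOR{$i=1,\dots,s$}
\STATE Draw $\hat\nu$ by \eqref{eq:rule} from the $\bm x_{-i}$-marginal of $\mu$, with $q_j=\lceil q/j^2\rceil$ in place of $q$.
\STATE Replace $\mu$ by the image of $\hat\nu$ under $T_i$.
\ENDFOR
\ENDFOR
\STATE Independently, run the coupled chains of Section \ref{sec:joa} with IID inputs until time $\tau$.
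\RETURN $\hat F_{q,r}=\mu(f)+\sum_{l=q+1}^{\tau-1}\Delta_l$.
\end{algorithmic}
\end{algorithm}

Since $q_j\le q$ and $\sum_{j\le q}q_j\le3q$, the array calls each generator at most
\begin{equation}\label{eq:N}
N:=6(rq)^d
\end{equation}
times. It thus uses no more generator calls than $N$ ordinary sweeps. By Lemmas \ref{lem:thin} and \ref{lem:line}, building the rules takes $O(r^{10d}N\log N)$ operations, which is $O(N\log N)$ for fixed $r$. From now on $N$ is given by \eqref{eq:N}.

\section{Convergence analysis}\label{sec:conv}

We use the three assumptions of \cite{JOA,DH}. They refer only to the ordinary coupled chains with IID inputs.

\begin{assumption}\label{a1}
$E[f(\bm X_t)]\to\pi(f)$, and $\sup_tE|f(\bm X_t)|^{2+\eta}\le D$ for some $\eta>0$ and $D<\infty$.
\end{assumption}
\begin{assumption}\label{a2}
There are $C_0<\infty$ and $\delta\in(0,1)$ with $\PP(\tau>t)\le C_0\delta^t$ for every $t\ge0$.
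\end{assumption}
\begin{assumption}\label{a3}
$\bm X_t=\bm Y_{t-1}$ whenever $t\ge\tau$.
\end{assumption}

Since $\Delta_l=\Delta_l1_{\{\tau>l\}}$, H\"older's inequality gives, as in \cite{JOA},
\begin{equation}\label{eq:eps}
\varepsilon_j:=\sum_{l>j}\|\Delta_l\|_2\le2D^{\frac1{2+\eta}}C_0^{\frac{\eta}{4+2\eta}}\,\frac{\hat\delta^{\,j+1}}{1-\hat\delta},\qquad\hat\delta=\delta^{\frac{\eta}{4+2\eta}}.
\end{equation}
Put $\bar f=f-\pi(f)$. For $j\ge1$ and $1\le i\le s$, define
\[
g_{j,i}=K_{i+1}\cdots K_sP^{j-1}\bar f,\qquad h_{j,i}=g_{j,i}\circ T_i .
\]
Let $\nu_{t,i}$ be the law of the argument $(\bm x_{-i},\bm v)$ of $T_i$ in sweep $t+1$ of the ordinary chain. Then $h_{j,i}$ is the conditional mean of $\bar f(\bm X_{t+j})$ given this argument. We set these functions to zero where the defining integral does not converge absolutely. This affects only null sets of the distributions that occur.

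\begin{theorem}\label{thm:ub}
Under Assumptions \ref{a1}--\ref{a3}, for all $q,r\ge1$, the estimator $\hat F_{q,r}$ is unbiased for $\pi(f)$, has finite expected cost, and satisfies
\begin{equation}\label{eq:var}
\Var\hat F_{q,r}\le2\varepsilon_q^2+q^{-d}\sum_{j=1}^q\sum_{i=1}^sj^{2d}\inf_{Q\in\cV_{q_j,r}}\nu_{q-j,i}\big((h_{j,i}-Q)^2\big).
\end{equation}
Each infimum is at most $9\varepsilon_{j-1}^2$. For every fixed $r$, the RMSE is $o(N^{-1/2})$ as $q\to\infty$.
\end{theorem}

No continuity of $f$ or of the generators is assumed. The proof rests on the following lemma. It shows that the coupling, although started only from $\pi_0$, controls the decay of $P^j\bar f$ at all times.

\begin{lemma}\label{lem:decay}
Under Assumptions \ref{a1}--\ref{a3}, for all $j,t\ge0$,
\[
\Var\big[P^j\bar f(\bm X_0)\big]\le\varepsilon_j^2,\qquad \|P^j\bar f(\bm X_t)\|_2\le3\varepsilon_j .
\]
\end{lemma}

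\begin{proof}
Write $g=P^j\bar f$. Both marginals of $\bar P$ are $P$, so $g(\bm X_t)-g(\bm Y_{t-1})=E[\Delta_{t+j}\mid\bm X_t,\bm Y_{t-1}]$ for $t\ge1$. Hence
\begin{equation}\label{eq:inc}
\|g(\bm X_t)-g(\bm Y_{t-1})\|_2\le\|\Delta_{t+j}\|_2 .
\end{equation}
As $\bm X_1$ and $\bm Y_0$ are independent, $\Var g(\bm Y_0)\le\Var[g(\bm X_1)-g(\bm Y_0)]\le\varepsilon_j^2$. Moreover $E[g(\bm Y_0)]=-\sum_{l>j}E[\Delta_l]$, so $\|g(\bm Y_0)\|_2\le2\varepsilon_j$. The variables $\bm Y_{t-1}$ and $\bm X_{t-1}$ have the same law. Thus \eqref{eq:inc} gives $\|g(\bm X_t)\|_2\le\|g(\bm X_{t-1})\|_2+\|\Delta_{t+j}\|_2$. Summing over $t$ adds at most $\varepsilon_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
Let $\mu_{j,i}$ be the measure after step $(j,i)$ of Algorithm \ref{alg}, and let $\mu$ be the measure before it. By Lemma \ref{lem:step}, the conditional mean of $\mu_{j,i}$ given the past is $\mu K_i$. By induction, the mean of the current measure is always the law of the ordinary chain at the same stage. In particular, the measure $\nu$ used in step $(j,i)$ has mean $\nu_{q-j,i}$, and $E[\mu_{1,s}(f)]=\pi_q(f)$.

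By \eqref{eq:eps}, the correction $\sum_{l>q}\Delta_l$ converges in $L^2$. It has norm at most $\varepsilon_q$ and mean $\pi(f)-\pi_q(f)$. So $\hat F_{q,r}$ is unbiased. The cost of the array is bounded, and the correction takes $E[\tau]<\infty$ coupled sweeps on average.

We have $K_ig_{j,i}=g_{j,i-1}$ for $i\ge2$ and $K_1g_{j,1}=g_{j+1,s}$. Hence the values $\mu_{j,i}(g_{j,i})=\hat\nu(h_{j,i})$, in order of execution, form a martingale. It starts from $P^q\bar f(\bm Z)$, ends at $\mu_{1,s}(\bar f)$, and is square integrable by Jensen's inequality. Fix a deterministic $Q\in\cV_{q_j,r}$. By Lemma \ref{lem:step}, the increment at step $(j,i)$ has second moment at most
\[
q_j^{-d}\,E\big[\nu((h_{j,i}-Q)^2)\big]=q_j^{-d}\,\nu_{q-j,i}\big((h_{j,i}-Q)^2\big).
\]
The initial value has variance at most $\varepsilon_q^2$ by Lemma \ref{lem:decay}, and so has the independent correction. Since $q_j\ge q/j^2$, we obtain \eqref{eq:var}. The choice $Q=0$ gives
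\[
\nu_{t,i}(h_{j,i}^2)\le\|P^{j-1}\bar f(\bm X_{t+1})\|_2^2\le9\varepsilon_{j-1}^2 .
\]

By \eqref{eq:eps}, $q^d\varepsilon_q^2\to0$ and $\sum_jj^{2d}\varepsilon_{j-1}^2<\infty$. By dominated convergence, it remains to show that for fixed $(j,i)$ the infimum in \eqref{eq:var} tends to $0$. The total variation distance between $\pi_t$ and $\pi_{t-1}$ is at most $\PP(\tau>t)$, which is summable. So $\nu_{t,i}$ converges in total variation to some $\nu_{\infty,i}$. By Jensen's inequality and Assumption \ref{a1}, $\nu_{t,i}(|h_{j,i}|^{2+\eta})$ is bounded in $t$, and the bound passes to the limit.

Given $\epsilon>0$, choose a continuous, compactly supported $h^*$ on $\R^d$ with $\nu_{\infty,i}((h_{j,i}-h^*)^2)<\epsilon$. By uniform integrability, the same inequality holds for $\nu_{q-j,i}$ when $q$ is large. On bounded sets the diameters of the cells tend to $0$. So $h^*$ is uniformly approximated by elements of $\cV_{q_j,1}\subseteq\cV_{q_j,r}$. The upper limit of the infimum is therefore at most $\epsilon$.
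\end{proof}

To obtain a rate we need smoothness. Let $\cP^\alpha$ be the class of functions whose partial derivatives of orders $0,\dots,\alpha$ are continuous and bounded by a polynomial in the norm of the argument. A family is \emph{bounded} in $\cP^\alpha$ if one polynomial serves all its members. Put $\cP^\infty=\bigcap_\alpha\cP^\alpha$. These classes are closed under sums, products and composition. Quantile functions are usually singular at $0$ and $1$, so we impose smoothness on
\[
\Psi_i(\bm x_{-i},\bm z)=\psi_i(\bm x_{-i},\Lambda(\bm z)),\qquad\bm z\in\R^{d_i},
\]
where $\Lambda$ acts coordinatewise.

\begin{assumption}\label{a4}
The set $\Omega$ is a product of open intervals, $\alpha\ge1$ is an integer, and:
\begin{itemize}
\item[(a)] $f,\Psi_1,\dots,\Psi_s\in\cP^\alpha$;
\item[(b)] for each $b\ge0$, the family $\{Pg: g\text{ Borel},\ |g(\bm x)|\le(1+|\bm x|)^b\}$ is bounded in $\cP^\alpha$;
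\item[(c)] $\sup_tE|\bm X_t|^b<\infty$ for each $b\ge0$, and there are $c_0<\infty$ and $\kappa\in(0,1)$ with $|P^j\bar f(\bm x)|\le c_0\kappa^j(1+|\bm x|)^{c_0}$ for all $j$ and $\bm x$.
\end{itemize}
\end{assumption}

Condition (c) is a form of geometric ergodicity. It concerns distributions, and does not ask that two chains with common inputs approach each other.

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{a1}--\ref{a4}, there is $C<\infty$ such that
\[
\Var\hat F_{q,r}\le Cq^{-d-2\alpha}\qquad\text{for all }q\ge1\text{ and }r\ge\alpha .
\]
For fixed $r\ge\alpha$, the RMSE is thus $O(N^{-1/2-\alpha/d})$. If Assumption \ref{a4} holds for every $\alpha$ and $r=\lceil\log(q+1)\rceil$, then the RMSE is $O(N^{-a})$ for every $a>0$, and the rules are built in $N(\log N)^{O(1)}$ operations.
\end{theorem}

The partition was chosen so that the next lemma holds without a logarithmic loss.

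\begin{lemma}\label{lem:approx}
Let $H(\bm y,\bm z)$ range over a bounded family in $\cP^\alpha$, where $\bm y=\bm x_{-i}$ lies in a product of open intervals and $\bm z\in\R^{d_i}$. Let $\omega=1+\|(\bm y,\bm z)\|_\infty$. There are $b,C<\infty$ such that, for each $H$ and $q\ge1$, some $Q\in\cV_{q,\alpha}$ satisfies
\[
|H(\bm y,\bm z)-Q(\bm y,\Lambda(\bm z))|\le Cq^{-\alpha}\omega^{b+2\alpha}\qquad\text{for all }(\bm y,\bm z).
\]
\end{lemma}

\begin{proof}
Let $C\omega^b$ bound the derivatives of $H$ of orders $0,\dots,\alpha$. Intersect a cell with the domain; the result is convex. If $8\omega^2>q$ throughout this set, take $Q=0$ there and use $1\le(8\omega^2/q)^\alpha$.

Otherwise the set contains a point $(\bm y_0,\Lambda(\bm z_0))$ with $8\omega_0^2\le q$. Let $\gamma(t_0)$ be a coordinate of $(\bm y_0,\bm z_0)$. Then $1-|t_0|\ge1/\omega_0\ge4/q$. For $|t-t_0|\le2/q$ it follows that $\gamma'(t)=(1-|t|)^{-2}\le4\omega_0^2$. So, in the coordinates $(\bm y,\bm z)$, the sides of the cell have length at most $\ell=8\omega_0^2/q\le1$. In particular $\omega/\omega_0\in[1/2,2]$ on the cell.

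For each input coordinate put $\tilde v=(\Lambda(z)-\Lambda(z_0))/\Lambda'(z_0)$. Since $|\Lambda''|\le\Lambda'$, we have $\Lambda'(z)/\Lambda'(z_0)\in[e^{-1},e]$ on the cell, and so $|\tilde v|\le e\ell$. The $n$th derivative of $\Lambda^{-1}(v)=\log v-\log(1-v)$ is at most $2(n-1)!\,\Lambda'(z)^{-n}$ in absolute value. Hence $|d^nz/d\tilde v^n|\le2(n-1)!\,e^n$.

As a function of $(\bm y,\tilde{\bm v})$, therefore, $H$ has derivatives up to order $\alpha$ bounded by $C\omega_0^b$. Its Taylor polynomial of total degree $\alpha-1$ at $(\bm y_0,\bm0)$ is a polynomial in $(\bm y,\bm v)$. Its error is at most $C\omega_0^b\ell^\alpha\le Cq^{-\alpha}\omega^{b+2\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The family $\{\kappa^{-j}P^{j-1}\bar f\}_{j\ge1}$ is bounded in $\cP^\alpha$. For $j=1$ we use (a), and for $j\ge2$ we apply (b) and (c) to $P(P^{j-2}\bar f)$. By (a) and the chain rule, composition with $T_i(\bm x_{-i},\Lambda(\bm z))$ preserves bounded families. So does integration over $\bm z$ with independent logistic coordinates, which have all moments. Hence each $K_i$ preserves bounded families, and the functions $\kappa^{-j}h_{j,i}(\bm y,\Lambda(\bm z))$ are bounded in $\cP^\alpha$.

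Under $\nu_{t,i}$, the vector $\bm y$ consists of coordinates of $\bm X_t$ and $\bm X_{t+1}$, and $\bm z$ has logistic coordinates. By (c), every moment of $\omega$ is bounded in $t$. By Lemma \ref{lem:approx} and $\cV_{q_j,\alpha}\subseteq\cV_{q_j,r}$, the infimum in \eqref{eq:var} is at most $C\kappa^{2j}q_j^{-2\alpha}$. Thus
\[
\Var\hat F_{q,r}\le2\varepsilon_q^2+Cq^{-d-2\alpha}\sum_{j\ge1}j^{2d+4\alpha}\kappa^{2j}.
\]
Together with \eqref{eq:eps}, this is the asserted bound. The other claims follow from \eqref{eq:N} and the operation count after it.
\end{proof}

On a cube all the assumptions follow from smoothness of the target, and the rate cannot be improved.

\begin{corollary}\label{cor:cube}
Let $\pi$ have a strictly positive density in $C^\alpha([0,1]^d)$, let the generators be given by inversion, and let $\pi_0$ be any distribution on $\Omega=(0,1)^d$.
\begin{itemize}
\item[(i)] The estimator $\hat F_{q,\alpha}$ is unbiased and has RMSE $O(N^{-1/2-\alpha/d})$, uniformly over $f$ in the unit ball of $C^\alpha([0,1]^d)$.
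\item[(ii)] Any randomized method, biased or not, that uses at most $N$ values of $f$ on average has RMSE at least $cN^{-1/2-\alpha/d}$ for some $f$ in this ball. This holds even if $\pi$ is known.
\item[(iii)] If the density and $f$ are analytic near $[0,1]^d$ and $r=\lceil\sqrt q\,\rceil$, then $\hat F_{q,r}$ has RMSE $O(\exp(-cN^{1/(3d)}))$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The conditional distribution functions are $C^\alpha$ in all variables, and their densities are bounded below. By the implicit function theorem the $\psi_i$ have bounded derivatives up to order $\alpha$, which gives (a). The transition density is a product of conditional densities. It has bounded continuous derivatives up to order $\alpha$, which gives (b). It is also bounded below, so Doeblin's argument gives $\|P^j\bar f\|_\infty\le2\kappa^j\|f\|_\infty$. Hence (c) and Assumption \ref{a1} hold. Each block is coupled with probability bounded below, and equal states stay equal, which gives Assumptions \ref{a2} and \ref{a3}. All constants are uniform over the unit ball.

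(ii) This is the argument of Bakhvalov \cite{Bak}. Divide the cube into $M=\lceil(2N)^{1/d}\rceil^d$ equal cubes. In each place a rescaled copy of one nonnegative smooth bump, of height $cM^{-\alpha/d}$. Let $f$ be the sum of the bumps with independent uniform signs. For small $c$ it lies in the unit ball. Each bump has $\pi$-integral at least $cM^{-1-\alpha/d}$. Given all that the method has seen, the signs in unvisited cubes are still independent and uniform. On average there are at least $M/2$ such cubes. So the mean square error, averaged over the signs, is at least $cM^{-1-2\alpha/d}$.

(iii) The generators and the transition density are now analytic near the closed cubes on which they are defined. So for bounded $g$, the function $Pg$ extends holomorphically to a fixed complex neighborhood of the cube, with bound $C\|g\|_\infty$. The function $h_{j,i}$ arises from $P^{j-1}\bar f$ by at most $s$ compositions and integrations. It is therefore holomorphic and bounded by $C\kappa^j$ on a smaller fixed neighborhood.

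Inside the cube the cells have sides at most $C/q_j$. If $j\le c\sqrt q$ with $c$ small, Cauchy's estimates bound the error of the cellwise Taylor polynomials of degree $r-1$ by $C\kappa^j2^{-r}$. For larger $j$ take $Q=0$. Then \eqref{eq:var} is $O(e^{-c\sqrt q})$, and $\sqrt q$ is of order $N^{1/(3d)}$.
\end{proof}

The corollary includes samplers that do not contract. For the density proportional to $\exp\{a(x_1-\frac12)(x_2-\frac12)\}$, the center of the square is a fixed point of $\phi(\cdot,(\frac12,\frac12))$ with multiplier $(a/8)^2$, which can be arbitrarily large.

\section{Bayesian regression models}\label{sec:ex}

We now treat the three models studied numerically in \cite{DH}. Let $\bm D\in\R^{n\times p}$ be the design matrix, with rows $\bm D_i$, and let $\bm y$ be the response. In each model the state is $(\bm w,\bm\beta)$ with $\bm\beta\in\R^p$. A sweep first draws $\bm w$ by inversion and then draws a Gaussian $\bm\beta$ by
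\begin{equation}\label{eq:beta}
\Psi_2(\bm w,\bm z)=\bm\Sigma(\bm w)\bm m(\bm w)+\bm C(\bm w)\,\Phi^{-1}(\Lambda(\bm z)).
\end{equation}
Here $\Phi$ is the standard normal distribution function and $\bm C$ is the Cholesky factor of $\bm\Sigma$. The functions $\bm\Sigma$ and $\bm m$ are given below.

\begin{theorem}\label{thm:ex}
Consider any of the samplers in Sections \ref{sec:lin}--\ref{sec:log}, on any dataset with a proper posterior. Let $\pi_0$ have moments of all orders and let $f\in\cP^\infty$, for example a polynomial in $\bm\beta$. Then Assumptions \ref{a1}--\ref{a4} hold for every $\alpha$. Hence $\hat F_{q,r}$ is unbiased and has RMSE $O(N^{-1/2-r/d})$ for each fixed $r$. With $r=\lceil\log(q+1)\rceil$, its RMSE is $O(N^{-a})$ for every $a>0$.
\end{theorem}

We use two lemmas. The first is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:quant}
The quantile of level $\Lambda(z)$ of the standard normal distribution, or of a fixed gamma distribution, is a $\cP^\infty$ function of $z$. That of the P\'olya--Gamma distribution $\mathrm{PG}(1,\theta)$ is a $\cP^\infty$ function of $(\theta,z)\in\R^2$.
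\end{lemma}

\begin{lemma}\label{lem:two}
Let $\Omega=\Omega_1\times\R^p$, where $\Omega_1$ is a product of open intervals, and let $\pi_0$ and $f$ be as in Theorem \ref{thm:ex}. Assumptions \ref{a1}--\ref{a4} hold for every $\alpha$ under the following conditions.
\begin{itemize}
\item[(i)] $\Psi_1,\Psi_2\in\cP^\infty$.
\item[(ii)] Given $\bm\beta$, the block $\bm w$ has density $\exp\{\bm\vartheta(\bm\beta)^\top\bm w-A(\bm\beta)\}\rho(\bm w)$. Here $\rho$ is positive and continuous on $\Omega_1$, $\bm\vartheta,A\in\cP^\infty$, and $\bm\vartheta(\bm\beta)$ lies in the interior of the natural parameter space.
\item[(iii)] There are a norm $\|\cdot\|$ and $\kappa_0<1$ such that the value $\bm\beta'$ after one sweep satisfies $(E[\|\bm\beta'\|^b\mid\bm\beta])^{1/b}\le\kappa_0\|\bm\beta\|+C_b$ for every $b\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
The value $Pg$ is the integral of $K_2g(\bm w)$ against the density in (ii). If $|g|\le(1+|\bm x|)^b$, then by (i) the function $K_2g$ is bounded by a polynomial independent of $g$. At interior parameters we may differentiate under the integral. Each derivative multiplies the density by a polynomial in $\bm w$ whose coefficients lie in $\cP^\infty$. By (i), the conditional moments of $\bm w$ grow polynomially in $\bm\beta$. This proves (b), and (a) is assumed.

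Let $U=\|\bm\beta\|^b$. By (iii), $PU\le\kappa_1U+c_1$ for some $\kappa_1\in(0,1)$ and $c_1>0$. So $\sup_t\pi_t(U)<\infty$, and by (i) all moments of $\bm w$ are bounded in $t$ too. Invariance gives $\pi(U\wedge M)\le\pi(\{\kappa_1^tU+c_1/(1-\kappa_1)\}\wedge M)$. Letting $t$ and then $M$ tend to infinity shows that $\pi(U)<\infty$.

For the coupling we follow Hairer and Mattingly \cite{HM}. Write $\bar U=U(\bm x)+U(\bm x')$ and $L=4c_1/(1-\kappa_1)$. The density in (ii) is positive and continuous. So on $\{\bar U\le L\}$ the two $\bm w$-blocks are coupled with probability at least some $\epsilon>0$, and then the $\bm\beta$-blocks agree as well. Put $\theta=\epsilon/(4c_1)$ and $W=1_{\{\bm x\ne\bm x'\}}(1+\theta\bar U)$. For $\bm x\ne\bm x'$,
\[
\bar PW\le\begin{cases}1-\epsilon/2+\theta\kappa_1\bar U,&\bar U\le L,\\ 1+\theta(1+\kappa_1)\bar U/2,&\bar U>L.\end{cases}
\]
Equal states stay equal. Hence $\bar PW\le\kappa W$ for some $\kappa<1$, and Assumptions \ref{a2} and \ref{a3} follow.

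Finally, $Pf$ depends only on $\bm\beta$ and grows polynomially. For large $b$ we thus have $|Pf(\bm x)-Pf(\bm x')|\le CW$, and so $|P^{j+1}f(\bm x)-P^{j+1}f(\bm x')|\le C\kappa^jW$. Integrating $\bm x'$ against $\pi$ completes the proof of (c), and Assumption \ref{a1} follows.
\end{proof}

To prove Theorem \ref{thm:ex}, we check (i)--(iii) for each model. In all three, $\bm m$ and $\bm\Sigma^{-1}$ are affine in $\bm w$, and $\bm\Sigma^{-1}\succeq cI$ on $\Omega_1$. So $\bm\Sigma$ and its derivatives are bounded. The Cholesky pivots are at least the smallest eigenvalue of $\bm\Sigma$, which is at least $c/(1+|\bm w|)$. Hence $\bm C\in\cP^\infty$, and $\Psi_2\in\cP^\infty$ by \eqref{eq:beta} and Lemma \ref{lem:quant}. If $\bm\Sigma\bm m$ is bounded, then (iii) holds with $\kappa_0=0$.

\subsection{Bayesian linear regression model}\label{sec:lin}

Let $\bm y\sim\mathcal N(\bm D\bm\beta,\sigma^2I)$, with independent priors $\bm\beta\sim\mathcal N(\bm b_0,\bm B_0)$ and $\sigma^2\sim\mathrm{IGa}(n_0/2,s_0/2)$, where $\bm B_0\succ0$ and $n_0,s_0>0$. We use the coordinate $w=\sigma^{-2}$. Then
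\[
\bm\Sigma^{-1}=\bm B_0^{-1}+w\bm D^\top\bm D,\qquad\bm m=\bm B_0^{-1}\bm b_0+w\bm D^\top\bm y .
\]
Given $\bm\beta$, the variable $w$ is gamma distributed with shape $(n_0+n)/2$ and rate $(s_0+|\bm y-\bm D\bm\beta|^2)/2$. The rate is a polynomial bounded away from $0$. This gives (ii) and, by Lemma \ref{lem:quant}, also (i). If $\hat{\bm\beta}$ is a least squares solution, then $\bm\Sigma\bm m=\hat{\bm\beta}+\bm\Sigma\bm B_0^{-1}(\bm b_0-\hat{\bm\beta})$ is bounded, which gives (iii).

\subsection{Bayesian probit regression model}

This is the sampler of Albert and Chib \cite{AC} with a flat prior. Put $\iota_i=2y_i-1$ and $t_i=\iota_i\bm D_i\bm\beta$. Given $\bm\beta$, the variables $\iota_iw_i$ are independent $\mathcal N(t_i,1)$ variables truncated to $(0,\infty)$. Also $\bm\Sigma^{-1}=\bm D^\top\bm D$ and $\bm m=\bm D^\top\bm w$.

If some $\bm\beta\ne\bm0$ had all $t_i\ge0$, the likelihood would be nondecreasing in that direction and the posterior would be improper. So $\|\bm\beta\|=|\bm D\bm\beta|$ is a norm. By compactness, the vector of positive parts satisfies $|\bm t^+|\le\kappa_0\|\bm\beta\|$ with $\kappa_0<1$. This is the mechanism behind the drift condition of Roy and Hobert \cite{RH}. For $x\ge0$,
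\[
\PP(\iota_iw_i>t_i^++x\mid\bm\beta)=\Phi(t_i-t_i^+-x)/\Phi(t_i)\le e^{-x^2/2}.
\]
The vector $\bm D\bm\beta'$ is an orthogonal projection of $\bm w$ plus a Gaussian vector with a fixed law. Minkowski's inequality now gives (iii).

The ratio $R=\Phi'/\Phi$ satisfies $R'=-R(t+R)$ and $0<R\le1+|t|$. Hence $\log\Phi\in\cP^\infty$. This gives (ii), with $\bm\vartheta=\bm D\bm\beta$ and $A=\sum_i\{t_i^2/2+\log\Phi(t_i)\}$. It also shows that $G(t)=\log\Phi(t)-\log\Phi(-t)$ lies in $\cP^\infty$. The truncated normal quantile of level $\Lambda(z)$ is
\[
t-\Phi^{-1}\big(\Lambda(-z)\Phi(t)\big)=t-(\Phi^{-1}\circ\Lambda)\Big(-\log\big(e^{z}+e^{-G(t)}+e^{z-G(t)}\big)\Big).
\]
The function $\log(e^{a_1}+e^{a_2}+e^{a_3})$ lies in $\cP^\infty$, so (i) follows from Lemma \ref{lem:quant}.

\subsection{Bayesian logistic regression model}\label{sec:log}

This is the sampler of Polson et al.\ \cite{PSW} with prior $\mathcal N(\bm b,\bm B)$, $\bm B\succ0$. Here
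\[
\bm\Sigma^{-1}=\bm D^\top\operatorname{diag}(\bm w)\bm D+\bm B^{-1},\qquad\bm m=\bm D^\top(\bm y-\tfrac12\bm1)+\bm B^{-1}\bm b .
\]
Since $\bm\Sigma\bm m$ is bounded, (iii) holds. Given $\bm\beta$, the $w_i$ are independent $\mathrm{PG}(1,\theta_i)$ variables with $\theta_i=\bm D_i\bm\beta$. Lemma \ref{lem:quant} gives (i). Their densities are $\cosh(\theta_i/2)e^{-\theta_i^2w/2}\rho_0(w)$, where $\rho_0$ is positive and decays exponentially by \eqref{eq:pg}. So (ii) holds with $\vartheta_i=-\theta_i^2/2$ and $A=-\sum_i\log\cosh(\theta_i/2)$. This completes the proof of Theorem \ref{thm:ex}.\qed

\section{Conclusions and discussions}\label{sec:concl}

A dependent driving sequence cannot keep the coupled estimator \eqref{eq:F} unbiased for all Gibbs samplers. A weighted array of chains is exactly unbiased under the same assumptions, and its RMSE is always $o(N^{-1/2})$. Under smoothness it attains the optimal rate of randomized integration. For the three regression models this exceeds the $O(N^{-1})$ behavior observed in \cite{DH} by any power of $N$.

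The results have three limitations. First, they are asymptotic in $N$ for fixed $d$. The budget $6(rq)^d$ grows exponentially with $d$, and we claim no practical gain in hundreds of dimensions. Second, the higher rates need smooth generators. In particular, Theorem \ref{thm:ex} uses exact inversion for P\'olya--Gamma variables, whereas \cite{DH} uses acceptance--rejection. Third, we prove no rate for a single chain driven by the sequences of Liao or Harase. Theorem \ref{thm:iid} shows that this estimator can be biased, but not that its bias is large. Its RMSE on the regression models remains to be determined.

\appendix
\section{Proof of Lemma \ref{lem:quant}}\label{app}

Let $\rho(y\mid\theta)$ be a density in $y\in\R$ that is positive, smooth in $(y,\theta)$, and log-concave in $y$. Suppose that its distribution function $F$ and its upper tail $1-F$ may be differentiated in $\theta$ under the integral. Put $G=\log F-\log(1-F)$, and let $Y(\theta,z)$ solve $G(Y,\theta)=z$. Call a function of $(y,\theta)$ \emph{controlled} if it is bounded by a polynomial in $|\theta|+|G(y,\theta)|$.

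\begin{lemma}\label{lem:lc}
If $y$ and all derivatives of $\log\rho$ of positive order are controlled, then $Y\in\cP^\infty$. If $e^y$ is also controlled, then $e^Y\in\cP^\infty$.
\end{lemma}

\begin{proof}
Every derivative of $\rho$ equals $\rho$ times a controlled function. Under $\rho$, the variable $Z=G(y,\theta)$ is standard logistic. So all derivatives of $\rho$ are integrable in $y$, and hence vanish at $\pm\infty$. Each derivative of $F$ is therefore of the form $\int_{-\infty}^yS\rho$ with $S$ controlled. The logistic law satisfies $E[(1+|Z|)^b\mid Z\le z]\le C(1+|z|)^b$. So this integral equals $F$ times a controlled function. The same argument applies to $1-F$. It follows that all derivatives of $G$ are controlled.

We next bound $\partial_yG$ from below. Both $F$ and $1-F$ are log-concave. For $y\le Y(\theta,0)$, concavity gives
\[
\partial_yG\ge\partial_y\log F\ge\frac{\log\Lambda(1)-\log\Lambda(0)}{Y(\theta,1)-Y(\theta,0)}.
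\]
The denominator grows at most polynomially in $\theta$, because $y$ is controlled. For $y\ge Y(\theta,0)$ we use $1-F$ and $Y(\theta,-1)$ in the same way. So $1/\partial_yG$ is controlled. The derivatives of $Y$ are polynomials in $1/\partial_yG$ and the derivatives of $G$. The derivatives of $e^Y$ equal $e^Y$ times polynomials in those of $Y$. Both claims follow.
\end{proof}

A monotone function $R(y)\ge0$ is controlled whenever $\int e^{\epsilon R}\rho\,dy\le Ce^{|\theta|}$ for some $\epsilon>0$. Indeed, Markov's inequality gives $\min(F,1-F)e^{\epsilon R(y)}\le Ce^{|\theta|}$, while $\min(F,1-F)\ge e^{-|G|}/2$.

For the normal distribution, this criterion applies to the positive and negative parts of $y$. For the logarithm of a gamma variable of shape $a_0$ and rate $1$, we have $\log\rho=a_0y-e^y+\text{const}$, and the criterion applies to $e^y$ and to the negative part of $y$. Lemma \ref{lem:lc} settles both cases.

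For the P\'olya--Gamma case, put $a=4\pi^2$, where for once $\pi=3.14\ldots$. The density of $\mathrm{PG}(1,0)$ is the series below \cite{PSW}. Jacobi's identity $\sum_{n\ge0}(-1)^n(2n+1)x^{n(n+1)/2}=\prod_{n\ge1}(1-x^n)^3$ turns it into a product:
\begin{equation}\label{eq:pg}
\rho_0(w)=\sqrt a\sum_{n\ge0}(-1)^n(2n+1)e^{-a(2n+1)^2w/8}=\sqrt a\,e^{-aw/8}\prod_{n\ge1}(1-e^{-anw})^3 .
\end{equation}
Let $\chi(y)=\log(1-\exp(-e^y))$. The logarithm of a $\mathrm{PG}(1,\theta)$ variable has log-density
\[
\log\rho(y\mid\theta)=\log\big(\sqrt a\cosh(\theta/2)\big)+y-\Big(\frac{\theta^2}2+\frac a8\Big)e^y+3\sum_{n\ge1}\chi\big(y+\log(an)\big).
\]
With $x=e^y$ we have $\chi'(y)=x/(e^x-1)$, which is decreasing. So $\rho$ is log-concave in $y$. Each derivative of $\chi$ of positive order is $O(e^{-x/2})$. So each derivative of the last sum is $O(e^{-y})$.

It remains to control $e^{y}$ and $e^{-y}$. We have
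\[
\sum_{n\ge1}\log(1-e^{-anw})\le-\frac1{e^{aw}-1}\le\frac12-\frac1{aw},
\]
and hence $\rho_0(w)\le C\exp\{-aw/8-3/(aw)\}$. This bound justifies differentiation in $\theta$ under the integral. The $\mathrm{PG}(1,\theta)$ density is at most $e^{|\theta|/2}\rho_0$, so the criterion above applies to $R=e^y$ and $R=e^{-y}$. Lemma \ref{lem:lc} gives $e^Y\in\cP^\infty$, as required.\qed

\end{document}
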